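\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}
\newcommand{\nnorm}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\mU}{\mathcal U}
\DeclareMathOperator{\Tr}{Tr}

\title{A Short Proof of Error Bounds for Generalized Langevin Equations with Approximated Memory Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the trajectory error bounds of Lang and Lu for generalized Langevin equations (GLEs) with an approximated memory kernel. An averaged translate of the kernel serves as an explicit supersolution of the underlying Volterra inequality, so no resolvents or convolution powers are needed. One energy estimate then controls the true trajectory and the error together, and the second-order model reduces to a first-order one by a linear change of variables. The proof covers all subexponential and exponential-type weights of the original theorem, and it relaxes the condition on the approximated kernel by a factor of $\sqrt2$.
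\end{abstract}

\tableofcontents

\section{Introduction}

A generalized Langevin equation (GLE) models a randomly forced particle whose friction depends on its past velocities. Fix constants $\gamma,u>0$, a matrix $\sigma\in\R^{d\times d}$, a potential $U$, a memory kernel $K(t,s)\in\R^{d\times d}$, and a standard Brownian motion $B_t$ in $\R^d$. We study two models.
\begin{itemize}
\item The \emph{first-order GLE}:
\begin{equation}\label{eq:first}
dV_t=-\gamma V_t\,dt-\int_0^tK(t,s)V_s\,ds\,dt+\sigma\,dB_t .
\end{equation}
\item The \emph{second-order GLE}:
\begin{equation}\label{eq:second}
dX_t=V_t\,dt,\qquad
dV_t=-\gamma V_t\,dt-u\nabla U(X_t)\,dt-\int_0^tK(t,s)V_s\,ds\,dt+\sigma\,dB_t .
\end{equation}
\end{itemize}
In applications one usually has only an estimate $\tilde K$ of $K$. Lang and Lu \cite{LL} bounded, uniformly in time, the error caused by using $\tilde K$ in place of $K$. This paper gives a simpler proof of their theorem.

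\subsection{Main contributions}

\begin{theorem}[Informal main result]
Solve either model with the kernels $K$ and $\tilde K$ and the same Brownian motion. Suppose that the dissipation dominates both kernels in a norm $\nnorm{\cdot}_h$ with a decaying weight $h$. Then the mean-square error at time $t$ is at most a constant times
\[
\big(\text{initial mean-square error}+\nnorm{K-\tilde K}_h^2\big)\,h(t)
+\nnorm{K-\tilde K}_h^2\Tr(\sigma\sigma^\top).
\]
\end{theorem}

The precise statements are Theorems~\ref{thm:first} and~\ref{thm:second}. They contain the moment and error bounds of \cite[Sections 3 and 4]{LL}. The argument is simplified in three places.

\begin{enumerate}
\item \emph{An explicit supersolution.} The hardest step in \cite{LL} is a comparison theorem for Volterra inequalities. Its proof there uses two resolvents, a Neumann series, a weighted convolution algebra, a Kesten-type bound on all convolution powers, a closure theorem for subexponential functions, and a separate reduction for exponential-type kernels. We replace all of these by a direct check that $\int_T^{T+1}k(t+\tau)\,d\tau$ is a supersolution when $T$ is large.
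\item \emph{One energy estimate.} In \cite{LL}, a moment bound is proved first and then inserted into a second differential inequality for the error. We estimate the pair $(V-\tilde V,\theta V)$, with $\theta$ proportional to the kernel error, and obtain both bounds at once.
\item \emph{One model.} We allow a nonlinear dissipative drift in the first-order theorem. The second-order theorem is then a special case, so the comparison theorem is applied once rather than four times.
\end{enumerate}

The only results used without proof are It\^o's formula, Picard iteration, Gr\"onwall's inequality, and the co-coercivity of the gradient of a smooth convex function.

\subsection{Related works}

\paragraph{Error analysis}
The closest work is \cite{LL}. The error bounds and the Schur-type norm are due to Lang and Lu. So is the plan, which we keep, of passing from synchronized coupling to a scalar Volterra inequality.

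\paragraph{Decay rates for equations with memory}
The weight classes go back to Chover, Ney and Wainger \cite{CNW}. Exact asymptotics for Volterra resolvents were obtained by Appleby and Reynolds \cite{AR}, and by Appleby, Gy\H ori and Reynolds \cite{AGR}. Those results are finer than the upper bound needed here. The principle of comparing with a supersolution is classical; see, for example, \cite{Bee}.

\paragraph{Lyapunov functions for heavy tails}
Our supersolution has precedents in probability. Blanchet and Glynn \cite[Proposition 3 and Theorem 3]{BG} translate an integrated tail by a large constant, so that an asymptotic Lyapunov inequality holds everywhere. We use the same device. Denisov and Wachtel \cite{DW} avoid Kesten's bound for random walk maxima by building a supermartingale from the integrated tail. Finkelshtein and Tkachov \cite[Section 2]{FT} prove Kesten's bound for a density $k$ from a weight $\phi$ with $k*\phi\le(1+\varepsilon)\phi$, which they construct by truncating a high convolution power.

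\paragraph{Langevin equations}
The quadratic distance of Section~\ref{sec:second} and its contraction property without memory are due to Schuh \cite{Sch}, and are also used in \cite{LL}. We include that computation, arranged as one identity. Adding Lyapunov functions with a small weight, as in Section~\ref{sec:first}, is a standard way to treat triangular systems.

\paragraph{Positioning}
We know of no proof of the error bounds other than the one in \cite{LL}. The contribution here is the shorter argument. The weaker hypothesis on $\tilde K$ is a by-product.

\paragraph{Notations}
We write $(f*g)(t)=\int_0^tf(t-s)g(s)\,ds$, $\hat k(\mu)=\int_0^\infty e^{-\mu s}k(s)\,ds$, $\|k\|_1=\int_0^\infty|k|$, and $f^+=\max(f,0)$. The Euclidean norm is $|\cdot|$ and the operator norm is $\|\cdot\|$. Kernels are deterministic and Borel measurable, and $\delta K=K-\tilde K$. Initial data are square integrable and independent of $B$.

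\paragraph{Outline}
Section~\ref{sec:volterra} proves the comparison theorem. Section~\ref{sec:first} contains the energy estimate, and Section~\ref{sec:second} deduces the second-order result.

\section{Preliminary on Volterra inequalities}\label{sec:volterra}

We use the same weights as \cite{LL}.

\begin{definition}
Let $\mu\le0$. A continuous function $k:[0,\infty)\to(0,\infty)$ belongs to $\mU(\mu)$ if $\hat k(\mu)<\infty$ and, as $t\to\infty$,
\begin{equation}\label{eq:U}
\frac{(k*k)(t)}{k(t)}\to2\hat k(\mu),
\qquad
\frac{k(t-s)}{k(t)}\to e^{-\mu s}\quad\text{uniformly for $s$ in compact subsets of $[0,\infty)$}.
\end{equation}
\end{definition}

The subexponential case is $\mu=0$. Every $k\in\mU(\mu)$ is integrable, since $\|k\|_1\le\hat k(\mu)$.

\begin{theorem}[Volterra comparison]\label{thm:volterra}
Let $\mu\le0$, $k\in\mU(\mu)$ and $\mu+a>\hat k(\mu)$. There is a constant $C_0=C_0(a,k,\mu)$ with the following property. If $g\ge0$ is continuous and $y\ge0$ satisfies
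\begin{equation}\label{eq:ineq}
y'\le-ay+k*y+g\quad\text{on }[0,\infty),
\end{equation}
then
\[
y(t)\le C_0\big(y(0)k(t)+(k*g)(t)\big)\quad\text{for all }t\ge0 .
\]
Here $y$ may be differentiable, or locally absolutely continuous with \eqref{eq:ineq} holding almost everywhere.
\end{theorem}

\subsection{An explicit supersolution}

The obvious candidate for a supersolution is $k$ itself, but it loses the factor $2$ in \eqref{eq:U}. Half of the integral $\int_0^tk(t-s)k(s)\,ds$ comes from bounded values of $s$, and a large translation removes that half. Averaging the translates supplies a derivative.

\begin{lemma}\label{lem:super}
For $a,k,\mu$ as in Theorem~\ref{thm:volterra} and all sufficiently large $T$, the positive $C^1$ function
\[
\phi(t)=\int_T^{T+1}k(t+\tau)\,d\tau
\]
satisfies $\phi'+a\phi\ge k*\phi$ on $[0,\infty)$, and $\phi/k$ is bounded.
\end{lemma}

\begin{proof}
Write $\mu+a=\hat k(\mu)+2\varepsilon$, and choose $A\ge1$ with $\int_A^\infty e^{-\mu s}k(s)\,ds<\varepsilon$. By \eqref{eq:U}, as $t\to\infty$,
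\begin{align*}
I(t)&:=\frac1{k(t)}\int_A^tk(t-s)k(s)\,ds
\ \longrightarrow\ 2\hat k(\mu)-\int_0^Ae^{-\mu s}k(s)\,ds<\hat k(\mu)+\varepsilon,\\
J(t)&:=\frac{k(t)-k(t-1)}{\int_0^1k(t-s)\,ds}
\ \longrightarrow\ \frac{1-e^{-\mu}}{\int_0^1e^{-\mu s}\,ds}=\mu .
\end{align*}
Take $T\ge A$ so large that $I\le\hat k(\mu)+\varepsilon$ and $J\ge\mu-\varepsilon$ on $[T,\infty)$. For $t\ge0$ and $\tau\ge T$,
\[
\int_0^tk(t-s)k(s+\tau)\,ds
=\int_\tau^{t+\tau}k(t+\tau-s)k(s)\,ds
\le\big(\hat k(\mu)+\varepsilon\big)k(t+\tau).
\]
Integrate over $\tau\in[T,T+1]$. Since $\phi'(t)/\phi(t)=J(t+T+1)\ge\mu-\varepsilon$, we get
\[
k*\phi\le\big(\hat k(\mu)+\varepsilon\big)\phi=(a+\mu-\varepsilon)\phi\le a\phi+\phi' .
\]
Finally, $\phi/k$ is continuous on $[0,\infty)$ and tends to $\int_T^{T+1}e^{\mu\tau}\,d\tau$ by \eqref{eq:U}, so it is bounded.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:volterra}}

\begin{proof}
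Rescale $\phi$ so that $\phi(0)=1$. Put $C_0=\sup\phi/k$ and $q=\phi'+a\phi-k*\phi\ge0$. The function $x=y(0)\phi+\phi*g$ satisfies $x(0)=y(0)$ and
\[
x'+ax-k*x=y(0)q+q*g+g\ge g .
\]
Hence $f=y-x$ satisfies $f(0)=0$ and $f'+af\le k*f^+$. Since $a>\hat k(\mu)-\mu>0$,
\[
f^+(t)\le\int_0^te^{-a(t-s)}(k*f^+)(s)\,ds\le\|k\|_1\int_0^tf^+(s)\,ds .
\]
Gr\"onwall's inequality gives $f^+=0$. Thus $y\le x\le C_0\big(y(0)k+k*g\big)$.
\end{proof}

\section{Error analysis for first-order equations}\label{sec:first}

For a kernel $K(t,s)\in\R^{n\times n}$ and a continuous path $f$ in $\R^n$, abbreviate $(Kf)_t=\int_0^tK(t,s)f_s\,ds$. We compare the solutions of
\begin{equation}\label{eq:pair}
dV_t=\big(b(V_t)-(KV)_t\big)dt+\sigma\,dB_t,\qquad
d\tilde V_t=\big(b(\tilde V_t)-(\tilde K\tilde V)_t\big)dt+\sigma\,dB_t .
\end{equation}
Here $\sigma\in\R^{n\times d}$, and $b:\R^n\to\R^n$ is a Lipschitz map such that, for some $\alpha>0$,
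\begin{equation}\label{eq:diss}
b(0)=0,\qquad(v-\tilde v)\cdot\big(b(v)-b(\tilde v)\big)\le-\alpha|v-\tilde v|^2\quad\text{for all }v,\tilde v\in\R^n .
\end{equation}
The first-order GLE \eqref{eq:first} is the case $n=d$, $b(v)=-\gamma v$, $\alpha=\gamma$.

\begin{definition}[Schur-type norm \cite{LL}]
For a positive weight $h$, set
\[
\nnorm K_h^2=\sup_{t\ge0}\int_0^t\frac{\|K(t,s)\|^2}{h(t-s)}\,ds .
\]
\end{definition}

By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:schur}
|(Kf)_t|^2\le\nnorm K_h^2\,\big(h*|f|^2\big)(t).
\end{equation}

\begin{assumption}\label{as:kernel}
There are $\mu\le0$, $h\in\mU(\mu)$ and $m<\infty$ such that $\nnorm K_h\le m$ and $\nnorm{\tilde K}_h\le m$. We write $\rho=\hat h(\mu)^{1/2}$.
\end{assumption}

Under this assumption, \eqref{eq:schur} gives $|(Kf)_t|\le m\|h\|_1^{1/2}\sup_{s\le t}|f_s|$, and likewise for $\tilde K$. The drifts in \eqref{eq:pair} are therefore Lipschitz in the uniform norm on paths. Picard iteration yields unique continuous adapted solutions, and $\E\sup_{s\le t}(|V_s|^2+|\tilde V_s|^2)<\infty$ for every $t$.

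\begin{theorem}\label{thm:first}
Suppose that \eqref{eq:diss} and Assumption~\ref{as:kernel} hold, and that
\begin{equation}\label{eq:cond1}
\mu+2\alpha>2m\rho .
\end{equation}
Fix $M>m$ with $\mu+2\alpha>2M\rho$. Then the solutions of \eqref{eq:pair} satisfy, for all $t\ge0$,
\begin{align}
\E|V_t|^2&\le C_1\Phi(t),\qquad\text{where }\Phi(t)=\E|V_0|^2\,h(t)+\|h\|_1\Tr(\sigma\sigma^\top),\label{eq:moment1}\\
\E|V_t-\tilde V_t|^2&\le C_1\Big(\E|V_0-\tilde V_0|^2\,h(t)+\frac{\nnorm{\delta K}_h^2}{(M-m)^2}\,\Phi(t)\Big).\label{eq:error1}
\end{align}
The constant is $C_1=(M/\rho)\,C_0(a,k,\mu)$, with $a=2\alpha-M\rho$ and $k=(M/\rho)h$.
\end{theorem}

\begin{proof}
Take any $\theta>\nnorm{\delta K}_h/(M-m)$. Set $W=V-\tilde V$ and $Y=(W,\theta V)\in\R^{2n}$. Since $KV-\tilde K\tilde V=\tilde KW+\delta K\,V$, we have
\[
dY_t=(D_t-F_t)\,dt+(0,\theta\sigma\,dB_t),
\]
where
\[
D=\big(b(V)-b(\tilde V),\,\theta b(V)\big),\qquad
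F=\big(\tilde KW,\,K(\theta V)\big)+\big(\delta K\,V,\,0\big).
\]
By \eqref{eq:diss}, $Y\cdot D\le-\alpha|Y|^2$. By \eqref{eq:schur} and the choice of $\theta$,
\[
|F|\le m\big(h*|Y|^2\big)^{1/2}+\nnorm{\delta K}_h\big(h*|V|^2\big)^{1/2}
\le M\big(h*|Y|^2\big)^{1/2}.
\]
Consequently $2|Y||F|\le M\rho|Y|^2+(M/\rho)\,h*|Y|^2$.

Apply It\^o's formula to $|Y_t|^2$ and take expectations. The stochastic integral has mean zero because $\E\sup_{s\le t}|V_s|^2<\infty$. So $y(t)=\E|Y_t|^2$ is locally absolutely continuous, and almost everywhere
\[
y'=2\,\E\big[Y\cdot(D-F)\big]+\theta^2\Tr(\sigma\sigma^\top)
\le-ay+k*y+\theta^2\Tr(\sigma\sigma^\top).
\]
We have $k\in\mU(\mu)$ and $\mu+a>M\rho=\hat k(\mu)$. Theorem~\ref{thm:volterra} therefore gives
\[
\E|W_t|^2+\theta^2\,\E|V_t|^2\le C_1\big(\E|W_0|^2\,h(t)+\theta^2\Phi(t)\big),
\]
with $C_1$ independent of $\theta$. Letting $\theta\downarrow\nnorm{\delta K}_h/(M-m)$ proves \eqref{eq:error1}. Dividing by $\theta^2$ and letting $\theta\to\infty$ proves \eqref{eq:moment1}.
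\end{proof}

\begin{remark}
For \eqref{eq:first}, the error bound in \cite{LL} assumes
\[
\mu+2\gamma>2\rho\nnorm K_h\quad\text{and}\quad\mu+2\gamma>2\sqrt2\,\rho\nnorm{\tilde K}_h .
\]
These imply \eqref{eq:cond1} with $m=\max(\nnorm K_h,\nnorm{\tilde K}_h)$. The conclusion there is \eqref{eq:error1}, with $\E|V_0|^2$, $\|h\|_1$ and $M-m$ absorbed into the constant. The moment bound in \cite{LL} assumes only the first inequality, and follows by taking $\tilde K=K$.
\end{remark}

The next example is not needed later. It shows that \eqref{eq:cond1} cannot be relaxed in general.

\begin{example}
In \eqref{eq:first}, let $d=1$, $\sigma=0$ and $-2\gamma<\mu\le0$. Put $\varphi(t)=2(1+t)^{-3}$ and $h(t)=e^{\mu t}\varphi(t)$. Then $\rho=1$, and $h\in\mU(\mu)$ by dominated convergence after splitting $h*h$ at $t/2$. Take
\[
m=\gamma+\mu/2,\qquad K(t,s)=\tilde K(t,s)=-m\,e^{\mu(t-s)/2}\varphi(t-s),\qquad V_0=1,\quad\tilde V_0=0 .
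\]
Then $\nnorm K_h=m$, so the two sides of \eqref{eq:cond1} are equal. The function $f(t)=e^{-\mu t/2}(V_t-\tilde V_t)$ solves $f'=-mf+m\,\varphi*f$. Hence $f+m\,\psi*f\equiv1$, where $\psi(t)=(1+t)^{-2}$. A bound $|V_t-\tilde V_t|^2\le Ch(t)$ would force $f\to0$, and so $\psi*f\to0$, which contradicts this identity.
\end{example}

\section{Error analysis for second-order equations}\label{sec:second}

Let $(X,V)$ solve \eqref{eq:second}. Let $(\tilde X,\tilde V)$ solve the same equation with the kernel $\tilde K$ and the same Brownian motion. Our hypotheses on the potential are those of \cite{LL,Sch}.

\begin{assumption}\label{as:U}
We have $U(x)=\frac12x\cdot Rx+G(x)$, where $R$ is symmetric with smallest eigenvalue $\kappa_0>0$, $G$ is convex with $L_G$-Lipschitz gradient, and $L_Gu\gamma^{-2}\le3/4$.
\end{assumption}

Let $x^*$ be the minimizer of $U$. Set
\[
\lambda=\min\big(1/8,\ \kappa_0u\gamma^{-2}/2\big),\qquad\alpha=\lambda\gamma,\qquad c=\gamma-2\alpha,
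\]
and define a positive definite quadratic form on $\R^{2d}$ by
\[
Q(z,w)=u\,z\cdot Rz+\tfrac12|cz+w|^2+\tfrac12|w|^2 .
\]
The distance used in \cite{LL} is $r\big((x,v),(\tilde x,\tilde v)\big)=\gamma^{-1}Q(x-\tilde x,v-\tilde v)^{1/2}$. Denote the drift without memory by $\beta(x,v)=(v,-\gamma v-u\nabla U(x))$.

\begin{proposition}[Schuh \cite{Sch}]\label{prop:Q}
Under Assumption~\ref{as:U}, for all $x,v,\tilde x,\tilde v\in\R^d$, with $z=x-\tilde x$ and $w=v-\tilde v$,
\[
\Gamma:=\nabla Q(z,w)\cdot\big(\beta(x,v)-\beta(\tilde x,\tilde v)\big)\le-2\alpha\,Q(z,w).
\]
\end{proposition}

\begin{proof}
Put $p=u(\nabla G(x)-\nabla G(\tilde x))$. Then
\begin{align*}
\Gamma&=(2uRz+c^2z+cw)\cdot w-(cz+2w)\cdot(\gamma w+uRz+p)\\
&=-cu\,z\cdot Rz-2\alpha c\,z\cdot w-(\gamma+2\alpha)|w|^2-(cz+2w)\cdot p .
\end{align*}
Adding $2\alpha Q$ and completing the square gives
\[
\Gamma+2\alpha Q
=-\gamma\big|w+\gamma^{-1}p\big|^2
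-\Big[c\,z\cdot p-\gamma^{-1}|p|^2\Big]
-\Big[(\gamma-4\alpha)u\,z\cdot Rz-\alpha c^2|z|^2\Big].
\]
Since $G$ is convex with $L_G$-Lipschitz gradient, we have $z\cdot p\ge0$ and the co-coercivity inequality \cite[Theorem 2.1.5]{Nes}
\[
|\nabla G(x)-\nabla G(\tilde x)|^2\le L_G\,z\cdot\big(\nabla G(x)-\nabla G(\tilde x)\big).
\]
As $c\ge3\gamma/4$, this gives $|p|^2\le uL_G\,z\cdot p\le c\gamma\,z\cdot p$, so the first bracket is nonnegative. The second is nonnegative because $(\gamma-4\alpha)u\kappa_0\ge\frac\gamma2\cdot2\alpha\gamma\ge\alpha c^2$.
\end{proof}

\begin{theorem}\label{thm:second}
Suppose that Assumptions~\ref{as:kernel} and~\ref{as:U} hold, and that
\begin{equation}\label{eq:cond2}
\mu+2\lambda\gamma>2\sqrt2\,m\rho .
\end{equation}
Fix $M>\sqrt2\,m$ with $\mu+2\lambda\gamma>2M\rho$, and define $C_1$ as in Theorem~\ref{thm:first} with $\alpha=\lambda\gamma$. Let $r_t=r\big((X_t,V_t),(\tilde X_t,\tilde V_t)\big)$ and $\ell_t=r\big((X_t,V_t),(x^*,0)\big)$. Then, for all $t\ge0$,
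\begin{align}
\E\ell_t^2&\le C_1\Psi(t),\qquad\text{where }\Psi(t)=\E\ell_0^2\,h(t)+\gamma^{-2}\|h\|_1\Tr(\sigma\sigma^\top),\label{eq:moment2}\\
\E r_t^2&\le C_1\Big(\E r_0^2\,h(t)+\frac{2\nnorm{\delta K}_h^2}{(M-\sqrt2\,m)^2}\,\Psi(t)\Big).\label{eq:error2}
\end{align}
\end{theorem}

\begin{proof}
Choose an invertible matrix $S$ with $|S\zeta|^2=Q(\zeta)$ for all $\zeta\in\R^{2d}$. The processes $\xi=S(X-x^*,V)$ and $\tilde\xi=S(\tilde X-x^*,\tilde V)$ solve a system of the form \eqref{eq:pair} with $n=2d$. Its drift $b$, kernel $\mathbf K$ and diffusion matrix $\Sigma$ are given by
\[
b\big(S(z,w)\big)=S\beta(x^*+z,w),\qquad
\mathbf K(t,s)S(z,w)=S\big(0,K(t,s)w\big),\qquad
\Sigma w=S(0,\sigma w),
\]
and $\tilde{\mathbf K}$ is defined from $\tilde K$ in the same way.

The map $b$ is Lipschitz, and $b(0)=0$ because $\nabla U(x^*)=0$. Since $S\zeta\cdot S\zeta'=\frac12\nabla Q(\zeta)\cdot\zeta'$, Proposition~\ref{prop:Q} gives \eqref{eq:diss} with $\alpha=\lambda\gamma$. Moreover, $Q(0,w)=|w|^2\le2Q(z,w)$ for all $z,w$. Hence $\Tr(\Sigma\Sigma^\top)=\Tr(\sigma\sigma^\top)$ and $\|\mathbf K(t,s)\|\le\sqrt2\,\|K(t,s)\|$, and likewise for $\tilde K$ and $\delta K$.

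Apply Theorem~\ref{thm:first} with $\sqrt2\,m$ in place of $m$. Since $|\xi_t|=\gamma\ell_t$ and $|\xi_t-\tilde\xi_t|=\gamma r_t$, dividing its conclusions by $\gamma^2$ gives \eqref{eq:moment2} and \eqref{eq:error2}.
\end{proof}

\begin{remark}
For \eqref{eq:second}, the error bound in \cite{LL} assumes
\[
\mu+2\lambda\gamma>2\sqrt2\,\rho\nnorm K_h\quad\text{and}\quad\mu+2\lambda\gamma>4\rho\nnorm{\tilde K}_h .
\]
These imply \eqref{eq:cond2} with $m=\max(\nnorm K_h,\nnorm{\tilde K}_h)$, so \eqref{eq:error2} contains that bound. The moment bound again follows by taking $\tilde K=K$.

The Wasserstein estimates of \cite{LL} follow as well. In each model the two solutions form a coupling of their laws, and $r$ is equivalent to the Euclidean distance. So the right sides of \eqref{eq:error1} and \eqref{eq:error2} bound the squared $2$-Wasserstein distances, up to a constant in the second case.
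\end{remark}

\section{Conclusion}

The error bounds of Lang and Lu follow from one supersolution and one energy estimate. The asymptotic properties of the weight enter only through the limits in Lemma~\ref{lem:super}, and the model enters only through \eqref{eq:diss} and \eqref{eq:schur}. The true and approximated kernels are subject to the same condition, which is sharp for the first-order model. We do not claim that \eqref{eq:cond2} is sharp. As in \cite{LL}, small friction and noise correlated with the kernel are not treated.

\end{document}
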